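\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\w{\boldsymbol{w}}
\def\q{\boldsymbol{q}}
\def\p{\boldsymbol{p}}
\def\f{\boldsymbol{f}}
\def\va{\boldsymbol{a}}
\def\vb{\boldsymbol{b}}
\def\vc{\boldsymbol{c}}
\def\vv{\boldsymbol{v}}
\def\vxi{\boldsymbol{\xi}}
\def\vnu{\boldsymbol{\nu}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\R{\mathbb{R}}
\def\HM{\mathrm{HM}}
\def\SP{\mathrm{SP}}
\def\PO{\mathrm{Peak}}

\title{An Exact Test for Single-Peaked Rationalizability\\ and Its Computational Limits}
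\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize when survey answers, chosen from budget hyperplanes with nonzero prices, maximize a concave and coordinatewise single-peaked utility function whose peak is unknown. Earlier work tests only a necessary condition, peak-oriented rationalizability. Our characterization gives an exact test that recovers all admissible peaks in polynomial time for any fixed number of questions. When the number of questions is part of the input, the problem is NP-complete. It is then NP-hard even to distinguish single-peaked datasets from peak-oriented ones in which at most a fraction $n^{-\delta}$ of the $n$ rounds is single-peaked rationalizable, for a constant $\delta>0$. We also show that the single-peaked and peak-oriented Houtman--Maks indices are NP-hard to compute with only two questions, although the classical index with two goods is computable in polynomial time.

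\medskip
\noindent\textbf{Keywords:} Revealed preference; Single-peaked preferences; Afriat's theorem; Computational complexity; Houtman--Maks index
\end{abstract}

\noindent\textbf{JEL Classification:} D11; C63

\section{Introduction}

The revealed preference test of consumer theory is both exact and fast. The generalized axiom of revealed preference (GARP) exhausts the implications of utility maximization for finite data \citep{afriat}, and it can be checked in polynomial time \citep{varian}. Political economy and survey research rely on a different model, in which an agent has an ideal point and utility declines as any coordinate moves away from it \citep{bgs}. The analyst does not observe the ideal point, and so does not know in which directions utility increases.

\citet{seror} studies this model through surveys in which the same $m$ questions are answered under $n$ linear constraints. He defines single-peaked rationalizability, shows that it implies a weaker property called peak-oriented rationalizability, and characterizes the weaker property. He interprets the latter as the part of single-peakedness that observed choices can reveal. \citet{hehu} prove that peak-oriented rationalizability can be tested in polynomial time. They also prove that the associated index of \citet{hm} is NP-hard when the number of questions grows with the number of rounds. These papers leave open how to test single-peakedness itself. They also leave open the complexity of the index with two questions, which is the setting of Seror's experiment.

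We answer both questions, under the standing assumption of those papers that all prices are nonzero. Section~\ref{sec:char} shows that a dataset is single-peaked rationalizable if and only if, at some candidate peak, it satisfies Seror's cone condition and GARP for comparisons that are \emph{truncated at the peak}. This condition is strictly stronger than peak-orientation, already with two questions and five rounds. Section~\ref{sec:test} turns it into an algorithm that finds all admissible peaks in time $(2n^2+1)^m$ times a polynomial in the input size.

Truncation changes the nature of the problem. In Section~\ref{sec:peaks}, we show that a $d$-dimensional cube with any finite union of rational polyhedra removed is the set of admissible peaks of a survey with $d+3$ questions, for which the peak-oriented test accepts the whole cube. It follows that the exact problem is NP-complete, and that an exponent linear in $m$ is unavoidable under the Exponential Time Hypothesis. Section~\ref{sec:gap} shows that, for unrestricted $m$, no other tractable necessary condition comes close to being exact. Unless P${}={}$NP, every polynomial-time test that accepts all single-peaked datasets also accepts datasets in which only a vanishing fraction of the rounds is single-peaked rationalizable. Finally, Section~\ref{sec:plane} proves that both Houtman--Maks indices are NP-hard with two questions. The classical index is polynomial-time computable with two goods and becomes hard with three \citep{bv}. Hardness appears one dimension earlier in surveys because a revealed preference cycle can wind around the peak.

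For a given peak, our characterization follows the approach of \citet{fm} to nonlinear budgets and of \citet{noq} to utilities that respect a known preorder. That concavity costs nothing in it parallels results on budgets with convex complements \citep{matzkin,qt}. Our main contribution concerns the unknown peak, for which the preorder must itself be inferred. Convexity of preferences without coordinatewise monotonicity admits tractable tests \citep{kalandrakis,qt}, whereas our results place single-peakedness with separability among the NP-complete hypotheses \citep{echenique}.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ for the inner product. The vectors $\zero$ and $\one$ have all entries $0$ and $1$, and inequalities between vectors are coordinatewise. In computational statements the data are rational, and $\operatorname{size}(D)$ is the binary encoding length of a dataset $D$.

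\section{Single-Peaked Rationalization}\label{sec:char}

We use the survey model of \citet{seror}. The answer space is a box $X=\prod_{j\in[m]}[0,M_j]$ with $M_j>0$. A dataset $D=\{(\q^i,B^i)\}_{i\in[n]}$ records, for each round $i$, a budget $B^i=\{\x\in X\mid\langle\va^i,\x\rangle=\mu^i\}$ and an answer $\q^i\in B^i$. Throughout, every coordinate of $\va^i$ is nonzero and $B^i$ meets the interior of $X$. A round is determined by $\q^i$ and $\va^i$, and rounds may be repeated. A function $u:X\to\R$ \emph{rationalizes} $D$ if $\q^i$ maximizes $u$ on $B^i$ for every $i$. A point $\z$ lies \emph{between} $\x$ and $\y$ if $\min\{x_j,y_j\}\le z_j\le\max\{x_j,y_j\}$ for all $j$.

\begin{definition}[{\citealp[Definitions 2 and 3]{seror}}]
A function $u:X\to\R$ is \emph{single-peaked at $\y$} if $\y$ is its unique maximizer and $u(\x)\le u(\z)$ whenever $\z$ lies between $\x$ and $\y$. A point $\y$ is an \emph{admissible peak} if $D$ is rationalized by a continuous concave function that is single-peaked at $\y$. The set of admissible peaks is $Y_\SP(D)$, and $D$ is \emph{single-peaked rationalizable} if $Y_\SP(D)\ne\varnothing$.
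\end{definition}

It is convenient to state GARP for a square matrix $A$ with zero diagonal. For $i\ne k$, we say that $A$ has an \emph{arc} $i\to k$ if $A_{ik}\le0$. The arc is \emph{strict} if $A_{ik}<0$. A \emph{violation} is a directed cycle containing a strict arc, and $A$ \emph{satisfies GARP} if it has no violation. We use the following form of Afriat's theorem.

\begin{lemma}[\citealp{afriat,fst,fm}]\label{lem:afriat}
If $A$ satisfies GARP, then there are numbers $U^i$ and $\eta^i\ge1$ such that $U^k\le U^i+\eta^iA_{ik}$ for all $i,k$.
\end{lemma}

Next we recall the peak-oriented test. Let
\[
O^i_\pm:=\bigl\{\x\in X\bigm|\pm a^i_j(x_j-q^i_j)\ge0\text{ for all }j\in[m]\bigr\},\qquad C^i:=O^i_+\cup O^i_-.
\]
The two orthants intersect exactly in $\q^i$. A point $\y$ satisfies the \emph{cone condition} if $\y\in C^i$ for all $i$. In that case, each round in $I(\y):=\{i\mid\q^i\ne\y\}$ has a unique \emph{orientation} $\sigma^i(\y)\in\{+,-\}$ with $\y\in O^i_{\sigma^i(\y)}$. Put $\vb^i:=\sigma^i(\y)\va^i$ and
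\[
A_{ik}(\y):=\langle\vb^i,\q^k-\q^i\rangle\qquad\text{for }i,k\in I(\y).
\]
Let $Y_\PO(D)$ be the set of points $\y$ that satisfy the cone condition and for which $A(\y)$ satisfies GARP. By Seror's characterization, $D$ is \emph{peak-oriented rationalizable} if and only if $Y_\PO(D)\ne\varnothing$ \citep[see][Theorem 1]{hehu}. We need no other property of this notion.

The matrix $A(\y)$ gives an answer credit for moving toward the peak even after it has passed the peak. We remove that credit by defining
\begin{equation}\label{eq:g}
g^i(\x):=\sum_{j\in[m]}\min\bigl\{b^i_j(x_j-q^i_j),\ b^i_j(y_j-q^i_j)\bigr\},\qquad G_{ik}(\y):=g^i(\q^k)\quad\text{for }i,k\in I(\y).
\end{equation}
We call $G(\y)$ the \emph{truncated matrix}. The cone condition gives $b^k_j(y_j-q^k_j)\ge0$, which determines the smaller term in each minimum:
\begin{equation}\label{eq:G}
G_{ik}(\y)=\sum_{j:\ b^i_jb^k_j>0}b^i_j(q^k_j-q^i_j)+\sum_{j:\ b^i_jb^k_j<0}b^i_j(y_j-q^i_j).
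\end{equation}
In particular, $G(\y)$ has zero diagonal.

\begin{theorem}\label{thm:afriat}
For a survey dataset $D$ and a point $\y\in X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $D$ is rationalized by a function that is single-peaked at $\y$ and locally nonsatiated at every point of $X\setminus\{\y\}$.
\item[(ii)] The point $\y$ satisfies the cone condition, and $G(\y)$ satisfies GARP.
\item[(iii)] $\y\in Y_\SP(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $u$ be as in (i), and fix $i\in I(\y)$. Since $u(\y)>u(\q^i)$, the peak is not in $B^i$. Choose $\vb^i\in\{\va^i,-\va^i\}$ with $\langle\vb^i,\y-\q^i\rangle>0$, and define $g^i$ by \eqref{eq:g} with this vector.

Suppose that $\langle\vb^i,\x-\q^i\rangle\le0$. The segment from $\x$ to $\y$ meets $B^i$ at a point between $\x$ and $\y$, so $u(\x)\le u(\q^i)$. If $\langle\vb^i,\x-\q^i\rangle<0$, then local nonsatiation gives a strictly better point in the same open half-space, so $u(\x)<u(\q^i)$.

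Now take any $\x\in X$. Set $z_j:=x_j$ if $b^i_jx_j\le b^i_jy_j$, and $z_j:=y_j$ otherwise. Then $\z$ lies between $\x$ and $\y$, so $u(\x)\le u(\z)$. Moreover, $\langle\vb^i,\z-\q^i\rangle=g^i(\x)$. Applying the previous paragraph to $\z$ yields
\begin{equation}\label{eq:reveal}
g^i(\x)\le0\ \Longrightarrow\ u(\x)\le u(\q^i),\qquad g^i(\x)<0\ \Longrightarrow\ u(\x)<u(\q^i).
\end{equation}
Taking $\x=\q^i$ gives $\sum_j\min\{0,b^i_j(y_j-q^i_j)\}\ge0$. Hence $\y\in C^i$ and $\vb^i=\sigma^i(\y)\va^i$. Rounds outside $I(\y)$ satisfy $\y=\q^i\in C^i$, so the cone condition holds. By \eqref{eq:reveal}, the utility of the answer weakly decreases along every arc of $G(\y)$ and strictly decreases along every strict arc. Thus there is no violation.

(ii)$\Rightarrow$(iii). Introduce an index $0$ with $\q^0:=\y$ and $g^0(\x):=-\sum_j|x_j-y_j|$. Consider the matrix $(g^i(\q^k))$ on $I(\y)\cup\{0\}$. No arc enters $0$, because $g^i(\y)=\langle\vb^i,\y-\q^i\rangle>0$ for $i\in I(\y)$. Hence this matrix satisfies GARP. With the numbers from Lemma~\ref{lem:afriat}, define
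\begin{equation}\label{eq:u}
u(\x):=\min_{i\in I(\y)\cup\{0\}}\bigl\{U^i+\eta^ig^i(\x)\bigr\}.
\end{equation}
Each $g^i$ is continuous and concave, and it does not decrease when a coordinate $x_j$ moves toward $y_j$. The function $u$ inherits these properties. The inequalities of Lemma~\ref{lem:afriat} give $u(\q^k)=U^k$ for all $k\in I(\y)\cup\{0\}$. For $\x\ne\y$, we have $u(\x)\le U^0+\eta^0g^0(\x)<u(\y)$, so $u$ is single-peaked at $\y$. If $i\in I(\y)$ and $\x\in B^i$, then $g^i(\x)\le\langle\vb^i,\x-\q^i\rangle=0$, so $u(\x)\le U^i=u(\q^i)$. In every other round the answer is the global maximizer.

(iii)$\Rightarrow$(i). For $\x\ne\y$ and $t\in(0,1]$, concavity gives $u(\x+t(\y-\x))\ge(1-t)u(\x)+tu(\y)>u(\x)$.
\end{proof}

Since $G(\y)\le A(\y)$ entrywise, Theorem~\ref{thm:afriat} recovers the inclusion $Y_\SP(D)\subseteq Y_\PO(D)$ behind \citet[Proposition 1]{seror}. The next example shows that finite data can reveal more than peak-orientation.

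\begin{example}
Let $X=[0,10]^2$, and consider the following five rounds.
\[
\begin{array}{c|ccccc}
i&1&2&3&4&5\\\hline
\q^i&(0,4)&(6,0)&(10,6)&(4,10)&(5,7)\\
\va^i&(3,4)&(-2,1)&(-1,-2)&(2,-1)&(-1,-1)
\end{array}
\]
Membership in $C^1\cap C^2$ forces $y_1\le6$. Membership in $C^3$, $C^4$, $C^1$ and $C^5$ then gives, in turn, $y_2\le6$, $y_1\ge4$, $y_2\ge4$ and $y_1\le5$. So the cone condition holds exactly on $[4,5]\times[4,6]$, where all orientations are $+$. The arcs of $A(\y)$ are $2\to3\to4\to1$, $5\to3$ and $5\to4$. Hence $Y_\PO(D)$ is the whole rectangle. However, $G_{12}(\y)=3y_1-16<0$ on this rectangle, which closes a cycle. Therefore $Y_\SP(D)=\varnothing$.
\end{example}

The difference between the two notions comes from anchoring budgets at several corners of $X$. Define the \emph{diagonal} of round $i$ to be the pair of sign vectors $\pm\operatorname{sign}(\va^i)$. It identifies a pair of opposite corners.

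\begin{corollary}\label{cor:one}
If all rounds have the same diagonal, then $Y_\SP(D)=Y_\PO(D)$.
\end{corollary}

\begin{proof}
Let $\y$ satisfy the cone condition. The rounds of $I(\y)$ form at most two classes according to $\operatorname{sign}(\vb^i)$. By \eqref{eq:G}, $G_{ik}(\y)=A_{ik}(\y)$ within a class. Across classes, $A_{ik}(\y)\ge G_{ik}(\y)=\langle\vb^i,\y-\q^i\rangle>0$. Thus the two matrices have the same signs.
\end{proof}

\section{An Exact Rationalizability Test}\label{sec:test}

Let $Q:=\{\q^1,\dots,\q^n\}$, and let $\Omega$ be the set of orientation patterns $(\sigma^i(\y))_{i\in[n]}$ of the points $\y\notin Q$ that satisfy the cone condition. \citet[Lemma 1 and the procedure following it]{hehu} prove that $|\Omega|\le2(m+1)n$ and that $\Omega$ can be listed in polynomial time. This suffices for the peak-oriented test, because $A(\y)$ depends on $\y\notin Q$ only through its pattern. The truncated matrix also depends on the location of $\y$, so a further search is needed.

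For $\sigma\in\Omega$, consider the box $\mathcal R_\sigma:=\bigcap_iO^i_{\sigma^i}$. Let $G^\sigma(\y)$ be the $n\times n$ matrix given by the right side of \eqref{eq:G} with $\vb^i=\sigma^i\va^i$. Its entries are affine in $\y$. A \emph{cell} of $\mathcal R_\sigma$ is a nonempty subset obtained by prescribing the sign of every entry of $G^\sigma(\y)$.

\begin{algorithm}[htb]
\caption{Exact test of single-peaked rationalizability}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE Survey dataset $D$
\STATE $Y\gets\{\y\in Q\mid\y\text{ satisfies condition (ii) of Theorem~\ref{thm:afriat}}\}$
\FOR{each $\sigma\in\Omega$ and each cell $Z$ of $\mathcal R_\sigma$}
\IF{the signs of $G^\sigma$ on $Z$ satisfy GARP}
\STATE $Y\gets Y\cup Z$
\ENDIF
\ENDFOR
\RETURN $Y$, as a list of points and cells
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:test} returns $Y_\SP(D)$ in time $(2n^2+1)^m\operatorname{size}(D)^{O(1)}$. If this set is nonempty, a continuous concave single-peaked utility function rationalizing $D$ can be found within the same bound. Moreover, single-peaked rationalizability belongs to NP.
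\end{theorem}

\begin{proof}
Every $\y\in\mathcal R_\sigma$ satisfies the cone condition, and $G(\y)$ is the principal submatrix of $G^\sigma(\y)$ on $I(\y)$. By Theorem~\ref{thm:afriat}, every returned point is therefore admissible. Conversely, admissible peaks in $Q$ are found in the first line. An admissible peak $\y\notin Q$ lies in some $\mathcal R_\sigma$ with $G^\sigma(\y)=G(\y)$, so its cell is returned.

A family of $N$ affine functions on $\R^m$ realizes at most $\sum_{k=0}^m2^k\binom Nk\le(2N+1)^m$ sign vectors. This standard bound follows by induction: a new function splits an existing sign class into at most three, and it splits only classes that meet its zero hyperplane. To list the cells, introduce the $n^2$ entries one at a time, and use linear programming to discard the infeasible extensions of each sign vector. This proves the time bound.

Each cell is described by a system of linear equations and weak or strict linear inequalities of polynomial size. It therefore contains a rational point of polynomial size, which linear programming finds. Given an admissible peak, the numbers in \eqref{eq:u} solve one more linear program. Finally, condition (ii) of Theorem~\ref{thm:afriat} can be verified in polynomial time at a given point, which proves membership in NP.
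\end{proof}

The test is thus polynomial for every fixed number of questions. By Corollary~\ref{cor:one} and \citet[Theorem 2]{hehu}, the decision problem is also polynomial for any number of questions if the survey uses one diagonal. We show next that two diagonals make it hard.

\section{The Set of Admissible Peaks}\label{sec:peaks}

The constructions in this section and the next use rounds of a common form. Let $X=[0,1]^d\times[0,1]^{d'}$ with $d,d'\ge1$, and write $\y=(\z,\w)$. Round $i$ is specified by a \emph{corner} $\vv^i\in\{0,1\}^d$, a nonzero \emph{anchor} $\w^i\in[0,1]^{d'}$, and vectors $\vc^i\in\R^d$ and $\p^i\in\R^{d'}$ with positive entries. Its answer and normal are
\[
\q^i:=(\vv^i,\w^i),\qquad\va^i:=\bigl(((1-2v^i_j)c^i_j)_{j\in[d]},\ \p^i\bigr).
\]
Moving from $\vv^i$ into the cube increases $\langle\va^i,\cdot\rangle$, and shrinking $\w^i$ decreases it. So the budget meets the interior of $X$. The orthants are
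\begin{equation}\label{eq:orth}
O^i_+=\{(\z,\w)\in X\mid\w\ge\w^i\},\qquad O^i_-=\{(\z,\w)\in X\mid\z=\vv^i,\ \w\le\w^i\}.
\end{equation}
Put $\Theta_{ik}:=\langle\p^i,\w^k-\w^i\rangle$. If rounds $i$ and $k$ both have orientation $+$, then
\begin{equation}\label{eq:corner}
G_{ik}(\y)=\Theta_{ik}+\sum_{j:\ v^i_j\ne v^k_j}c^i_j\,|z_j-v^i_j|,\qquad A_{ik}(\y)=\Theta_{ik}+\sum_{j:\ v^i_j\ne v^k_j}c^i_j.
\end{equation}
In particular, neither matrix has an arc $i\to k$ when $\Theta_{ik}>0$.

\begin{theorem}\label{thm:universal}
Let $P_1,\dots,P_K\subseteq\R^d$ be closed polyhedra given by rational linear inequalities. One can construct in polynomial time a survey dataset $D$ on $[0,1]^{d+3}$ such that
\[
Y_\PO(D)=[0,1]^d\times\{\one\},\qquad Y_\SP(D)=\Bigl([0,1]^d\setminus\bigcup_{h\in[K]}P_h\Bigr)\times\{\one\}.
\]
If, in each inequality, the coefficients of the variables are all positive or all negative, then $D$ uses only two diagonals.
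\end{theorem}

\begin{proof}
We first normalize the input without changing the part of the cube that it covers. Replace any polyhedron containing the cube by the two half-spaces $\sum_jz_j\le d/2$ and $\sum_jz_j\ge d/2$. Discard any polyhedron with an inequality that fails on the whole cube, and delete any inequality that holds on the whole cube. After repeating inequalities, we may write
\[
P_h=\{\z\mid f_{hl}(\z)\le0\text{ for }l\in[r]\}
\]
with a common $r\ge2$. On the cube, each affine function $f_{hl}$ has a nonpositive minimum and a positive maximum.

For each $h$, we create \emph{main rounds} $(h,t)$ for $t\in[2r]$, with $t$ read modulo $2r$. They will form a violation exactly when $\z\in P_h$.

\paragraph{Corners.}
Let $\gamma_1,\dots,\gamma_d$ be the coefficients of $f=f_{hl}$. Give round $(h,2l-1)$ the corner $\vv$ with $v_j=1$ exactly when $\gamma_j<0$. Give round $(h,2l)$ the corner $\bar\vv$ with $\bar v_j=1$ exactly when $\gamma_j>0$. Then $f(\vv)\le0<f(\bar\vv)$, and on the cube
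\begin{equation}\label{eq:f}
f(\z)=f(\vv)+\sum_{j:\ v_j\ne\bar v_j}|\gamma_j|\,|z_j-v_j|.
\end{equation}

\paragraph{Anchors.}
We choose anchors in $(0,\frac12)^3$ and positive vectors $\p^{(h,t)}$ so that:
\begin{enumerate}
\item[(1)] $\Theta_{(h,t),(h',t')}>0$ if $h'>h$, or if $h'=h$ and $t'\notin\{t,t+1\}$;
\item[(2)] $\Theta_{(h,2l-1),(h,2l)}$ has the sign of the minimum of $f_{hl}$ on the cube;
\item[(3)] $\Theta_{(h,2l),(h,2l+1)}<0$.
\end{enumerate}
The points $\vxi^t:=(t,t^2,-t-t^2)$, $t\in[2r]$, are the vertices of a convex polygon, in cyclic order, in the plane orthogonal to $\one$. Let $\vnu$ be a rational inward normal, within this plane, of the edge from $\vxi^t$ to $\vxi^{t+1}$. Then $\langle\vnu,\vxi^{t'}-\vxi^t\rangle$ is zero for $t'=t+1$ and positive for $t'\notin\{t,t+1\}$. Subtracting a small positive multiple of $\vxi^{t+1}-\vxi^t$ from $\vnu$ makes the zero value negative and keeps the others positive. Let $\vnu^{(h,t)}$ be the original or the perturbed normal, according to the sign required in (2) or (3). Set $\w^{(h,t)}:=\vxi^t+h\one$ and $\p^{(h,t)}:=\one+\varepsilon\vnu^{(h,t)}$. Then
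\[
\Theta_{(h,t),(h',t')}=3(h'-h)+\varepsilon\langle\vnu^{(h,t)},\vxi^{t'}-\vxi^t\rangle.
\]
For small $\varepsilon>0$, all vectors $\p^{(h,t)}$ are positive and (1)--(3) hold. A common translation and contraction moves the anchors into $(0,\frac12)^3$ and preserves these signs. Each small parameter is subject to polynomially many explicit linear inequalities, so it can be chosen with polynomial size.

\paragraph{Weights.}
Let $i=(h,2l-1)$ and $k=(h,2l)$, and use the notation of \eqref{eq:f}. By (2), there is $\rho>0$ with $\Theta_{ik}=\rho f(\vv)$. Set $c^i_j:=\rho|\gamma_j|$ if $\gamma_j\ne0$, and $c^i_j:=1$ otherwise. Set every $c^k_j:=|\Theta_{k,k'}|/(2d)$, where $k'=(h,2l+1)$. When all orientations are $+$, equations \eqref{eq:corner} and \eqref{eq:f} give
\begin{equation}\label{eq:switch}
G_{ik}(\y)=\rho f_{hl}(\z),\qquad A_{ik}(\y)=\rho f_{hl}(\bar\vv)>0,\qquad G_{kk'}(\y)\le A_{kk'}(\y)<0.
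\end{equation}

\paragraph{Verification.}
Add two \emph{guard rounds} with $\vc=\one$ and $\p=\one$. One has corner $\zero$ and anchor $(1,1,\frac12)$. The other has corner $\one$ and anchor $(\frac12,1,1)$. Their corners differ and their anchors are incomparable. By \eqref{eq:orth}, a point in both double cones must therefore lie in both positive orthants, which forces $\w=\one$. Conversely, every point $(\z,\one)$ satisfies the cone condition for all rounds, differs from every answer, and gives every round orientation $+$.

At such a point, no arc leads from a main round to a guard, since the anchor of a guard is larger in every coordinate. No arc between the guards is strict, since $\Theta=0$ in both directions. By (1), the only possible violations are then the cycles
\[
(h,1)\to(h,2)\to\dots\to(h,2r)\to(h,1).
\]
By \eqref{eq:switch}, this cycle never occurs in $A(\y)$, and it is a violation of $G(\y)$ exactly when $\z\in P_h$. Theorem~\ref{thm:afriat} gives the claimed sets. Under the additional hypothesis, every corner is $\zero$ or $\one$, so only two diagonals occur.
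\end{proof}

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$. It implies that no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $F(k)N^{o(k)}$, for any computable function $F$ \citep{chkx}.

\begin{corollary}\label{cor:np}
Single-peaked rationalizability is NP-complete, even for peak-oriented rationalizable datasets that use two diagonals. Under ETH, it cannot be decided on these datasets in time $F(m)\operatorname{size}(D)^{o(m)}$ for any computable function $F$.
\end{corollary}

\begin{proof}
Take a simple graph on $[N]$ and an integer $2\le k\le N$. For $\z\in[0,1]^k$, let $\ell_j(\z):=Nz_j+\frac1{8Nk}\sum_iz_i$. Impose the following requirements.
\begin{enumerate}
\item[(a)] Each $\ell_j(\z)$ is at distance less than $\frac1{4N}$ from some $u_j\in[N]$.
\item[(b)] For $j<j'$, the number $\ell_j(\z)+N\ell_{j'}(\z)$ is at distance less than $\frac12$ from $u+Nv$ for some ordered pair $(u,v)$ of adjacent vertices.
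\end{enumerate}
If $u_1,\dots,u_k$ form a clique, then $z_j=u_j/N$ satisfies both requirements. Conversely, (a) and (b) imply $|(u_j+Nu_{j'})-(u+Nv)|<\frac{N+1}{4N}+\frac12\le1$. The two integers are therefore equal, so $(u_j,u_{j'})=(u,v)$. Hence $u_1,\dots,u_k$ form a clique.

Each requirement fails exactly when a linear form with positive coefficients lies in one of $O(N^2)$ closed intervals, possibly unbounded. Theorem~\ref{thm:universal} thus gives a peak-oriented rationalizable dataset with $k+3$ questions, two diagonals and size $N^{O(1)}$. It has an admissible peak if and only if the graph has a $k$-clique. Both lower bounds follow, and Theorem~\ref{thm:alg} gives membership in NP.
\end{proof}

\section{The Single-Peaked Houtman--Maks Index}\label{sec:gap}

Let $\HM_\SP(D)$ and $\HM_\PO(D)$ be the largest numbers of rounds of $D$ that form a single-peaked rationalizable dataset and a peak-oriented rationalizable dataset, respectively. Dividing by $n$ gives the two Houtman--Maks indices. We always have $\HM_\SP(D)\le\HM_\PO(D)$.

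Corollary~\ref{cor:np} leaves room for a fast test that errs only on nearly single-peaked data. The next theorem excludes such a test unless P${}={}$NP.

\begin{theorem}\label{thm:gap}
There is a constant $\delta>0$ for which the following problem is NP-hard. Given a peak-oriented rationalizable dataset $D$ with $n$ rounds and an unrestricted number of questions, distinguish between
\[
\HM_\SP(D)=n\qquad\text{and}\qquad\HM_\SP(D)\le n^{1-\delta}.
\]
\end{theorem}

We use two known results. First, for some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable 3-CNF formulas, with three distinct variables in each clause, from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses \citep{hastad}. Second, for every $\lambda>0$ there is an integer $\Delta$ with the following property. For each perfect square $V$, one can construct in time polynomial in $V$ a $\Delta$-regular multigraph on $V$ vertices whose transition matrix $P$ satisfies $\|P-J\|\le\lambda$. Here $\|\cdot\|$ is the spectral norm and all entries of $J$ equal $1/V$. Powers of the Margulis graphs have this property \citep[Section 8]{hlw}.

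Amplifying a gap along walks in such a graph follows \citet{afwz}. Realizing a prescribed comparison matrix with one coordinate per observation follows \citet{debpai} and \citet{hehu}.

\begin{proof}
Take a formula with $N$ variables. By repeating all clauses equally often, assume that their number $V$ is a large perfect square. Identify the clauses with the vertices of a multigraph as above, with $\lambda=\gamma/6$. Label the literals of each clause by $\mathbb Z_3$, and put $r:=\lceil\log_2V\rceil$.

\paragraph{Construction.}
A \emph{walk} $\omega$ consists of a starting clause and $r-1$ successive choices among the $\Delta$ outgoing edges. It visits clauses $\omega_1,\dots,\omega_r$. The rounds are the pairs $i=(\omega,t)$ with $t\in\mathbb Z_3^r$. Their number is
\[
n=V\Delta^{r-1}3^r\le(6\Delta)^r,
\]
which is polynomial in $V$. We use the rounds of Section~\ref{sec:peaks} with $d=rN$ and $d'=n$. Write $\z=(\z^1,\dots,\z^r)$, where each block $\z^l\in[0,1]^N$ has one coordinate per variable. The \emph{value} of a literal at $\z^l$ is $z^l_j$ if it is variable $j$, and $1-z^l_j$ if it is the negation of variable $j$. For $i=(\omega,t)$, make the following choices.
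\begin{itemize}
\item Block $l$ of the corner $\vv^i$ makes literal $t_l-1$ of clause $\omega_l$ true and its other two literals false. It is zero on the variables outside that clause.
\item In block $l$, the weight $c^i_j$ is $8^{-l}$ on the variable of literal $t_l$ of $\omega_l$. All other weights equal $8^{-r}/(16d)$.
\item Call $k=(\omega,t')$ an \emph{$l$-successor} of $i$ if it has the same walk, the strings $t$ and $t'$ first differ at position $l$, and $t'_l=t_l+1$. The anchor $\w^i$ is the $i$th unit vector. Set $p^i_i:=1$, set $p^i_k:=1-\frac34 8^{-l}$ if $k$ is an $l$-successor of $i$, and set $p^i_k:=2$ otherwise.
\end{itemize}
Then $\Theta_{ik}=p^i_k-1$. So among rounds of orientation $+$, arcs can lead only to successors.

Let $k$ be an $l$-successor of $i$, with both orientations $+$, and let $\zeta$ be the value of literal $t_l$ of $\omega_l$ at $\z^l$. The two corners agree in all blocks before $l$. In block $l$, this literal is false at $\vv^i$ and true at $\vv^k$. Hence \eqref{eq:corner} gives
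\[
G_{ik}(\y)=8^{-l}\bigl(\zeta-\tfrac34+\theta\bigr),\qquad0\le\theta\le\tfrac17+\tfrac1{16}<\tfrac14,
\]
where $\theta$ collects the later blocks and the small weights. Therefore
\begin{equation}\label{eq:lit}
\zeta=1\ \Longrightarrow\ G_{ik}(\y)>0,\qquad\zeta\le\tfrac12\ \Longrightarrow\ G_{ik}(\y)<0.
\end{equation}
Equation \eqref{eq:corner} also gives $A_{ik}(\y)\ge\frac14 8^{-l}>0$. At any point $\y=(\z,\one)$, all rounds have orientation $+$ and $A(\y)$ has no arcs. Thus $D$ is peak-oriented rationalizable.

\paragraph{Satisfiable formulas.}
Let every $\z^l$ be a satisfying assignment, and let $\w=\one$. Suppose that $G(\y)$ has a directed cycle. Its rounds share a walk $\omega$. Let $l$ be the first position at which their strings $t$ do not all agree. Along each arc of the cycle, $t_l$ stays constant or increases by one modulo $3$. Since it is not constant, all three increments occur, each on an arc to an $l$-successor. One literal of $\omega_l$ has value $1$, which contradicts \eqref{eq:lit}. By Theorem~\ref{thm:afriat}, $\HM_\SP(D)=n$.

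\paragraph{Formulas far from satisfiable.}
Let $S$ be a single-peaked rationalizable set of rounds, with peak $\y=(\z,\w)$. Rounds with the same walk have distinct corners. By \eqref{eq:orth}, at most one round per walk has $\y\in O^i_-$, which accounts for at most $3^{-r}n$ rounds. Let $S'$ be the rest of $S$. All its rounds lie in $I(\y)$ and have orientation $+$.

Round each $\z^l$ to a nearest Boolean assignment, and let $F_l$ be the set of clauses that this assignment falsifies. Then $|F_l|\ge\gamma V$, and every literal of a clause in $F_l$ has value at most $\frac12$ at $\z^l$. Fix a walk $\omega$ with $\omega_l\in F_l$ and a prefix $(t_1,\dots,t_{l-1})$. The rounds of $S'$ with this walk and prefix use at most two values of $t_l$, since three values would give a cycle of three strict arcs by \eqref{eq:lit}.

Let $\phi_l$ equal $\frac23$ on $F_l$ and $1$ on the other clauses, and let $\Phi_l$ be the diagonal matrix with these entries. We have shown that $S'$ contains at most $3^r\prod_l\phi_l(\omega_l)$ rounds with walk $\omega$. Averaging over walks gives
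\[
\frac{|S'|}{n}\le\frac1V\,\one^{\top}\Phi_1P\Phi_2P\cdots P\Phi_r\one\le\prod_{l=1}^{r-1}\bigl\|\Phi_l^{1/2}P\Phi_{l+1}^{1/2}\bigr\|.
\]
The norm of the rank-one matrix $\Phi_l^{1/2}J\Phi_{l+1}^{1/2}$ is the geometric mean of the averages of $\phi_l$ and $\phi_{l+1}$, so it is at most $1-\gamma/3$. Since $\|P-J\|\le\gamma/6$, each factor above is at most $\beta:=1-\gamma/6$. For large $V$, it follows that
\[
\frac{|S|}{n}\le\beta^{r-1}+3^{-r}\le\beta^{r/2}\le n^{-\delta},\qquad\text{where }\delta:=\frac{\log(1/\beta)}{2\log(6\Delta)}.\qedhere
\]
\end{proof}

\section{The Houtman--Maks Index with Two Questions}\label{sec:plane}

With two questions, Theorem~\ref{thm:alg} tests single-peakedness in polynomial time. If the survey uses one diagonal, the indices are tractable too. This is essentially the two-good result of \citet{bv}, and we include a short argument that allows ties.

\begin{proposition}\label{prop:plane}
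For surveys with two questions and one diagonal, $\HM_\SP(D)=\HM_\PO(D)$, and this number is computable in polynomial time.
\end{proposition}

\begin{proof}
Equality follows from Corollary~\ref{cor:one}. Membership in $C^i$, the set $I(\y)$ and the orientations depend only on the signs of $y_j-q^i_j$. So it suffices to try $O(n^2)$ peaks. For each one, keep the rounds with $\q^i=\y$ and discard those with $\y\notin C^i$. As in Corollary~\ref{cor:one}, the other rounds form at most two classes with no arcs between them.

After reflecting coordinates, each class is a two-good dataset with positive prices. Such a dataset satisfies GARP if and only if every pair of its observations does \citep{rose,bm}. A violating pair has different first coordinates. If $q^i_1<q^k_1$, the pair violates GARP exactly when $s_i\ge s_{ik}\ge s_k$ and $s_i>s_k$, where $s_i$ and $s_k$ are the budget slopes and $s_{ik}$ is the slope of the chord joining the answers. This relation is transitive, because $s_{il}$ lies between $s_{ik}$ and $s_{kl}$ when $q^i_1<q^k_1<q^l_1$. A largest consistent subset is therefore a maximum antichain of a partial order, which bipartite matching finds \citep{fulkerson}.
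\end{proof}

With both diagonals, the answers can surround the peak, and a violation can pass through all four quadrants without containing a violating pair. Such cycles make the problem hard.

\begin{theorem}\label{thm:plane}
For every fixed $m\ge2$, computing $\HM_\PO(D)$ is NP-hard, and so is computing $\HM_\SP(D)$. Both statements remain true if the peak is prescribed.
\end{theorem}

\begin{proof}
Let $m=2$ until the last paragraph. We reduce from computing the independence number $\alpha(\Gamma)$ of a simple graph $\Gamma$. Let its vertex set be $[N]$ with $N\ge2$, and number its edges $e=1,\dots,K$ with $K\ge1$. We write $v\in e$ if $v$ is an end of edge $e$.

Each vertex will become a \emph{wire}, a path of violating pairs like those used by \citet{bv}. Each edge will become a \emph{ring}, a violation that winds around the peak. A ring crosses all the wires, but it shares rounds only with the wires of its two ends.

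\paragraph{Coordinates.}
After a translation, we may take $X=[-1,1]^2$. We specify a round by an interior answer $\q$ and a vector $\f$ with nonzero entries such that $\langle\f,\q\rangle=1$ and $f_jq_j\ge0$ for both $j$. Its normal is $\va=-\f$. At the peak $\zero$, every such round has orientation $+$, and
\begin{equation}\label{eq:plane}
A_{ik}(\zero)=1-\langle\f^i,\q^k\rangle,\qquad G_{ik}(\zero)=1-\sum_{j=1}^2\max\{f^i_jq^k_j,0\}.
\end{equation}
Fix the constants
\[
W:=N+1,\qquad\varepsilon:=\frac1{2N},\qquad H:=2W^3,\qquad h_e:=eH,\qquad h'_e:=h_e+NW+\tfrac32.
\]
For a position $x\in[0,W-\frac12]$, a height $t\ge H$ and a slope $p\in[0,2W)$, define the line $\lambda(\xi):=t+p(\xi-x)$. It is positive on $[0,W]$, because $H>2W^2$. The \emph{inner round} $[x,t,p]$ has
\[
\q=\frac1t\Bigl(1-\frac xW,\ \frac xW\Bigr),\qquad\f=\bigl(\lambda(0),\lambda(W)\bigr).
\]
For inner rounds $i$ and $k$, both entries in \eqref{eq:plane} equal $1-\lambda_i(x_k)/t_k$. Thus, in both matrices,
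\begin{equation}\label{eq:inner}
i\to k\quad\Longleftrightarrow\quad t_k\le\lambda_i(x_k),
\end{equation}
and the arc is strict exactly when the inequality is strict.

\paragraph{Wires.}
Let $T:=KH/\varepsilon^2$ and $\tau_s:=H+s\varepsilon^2$. The wire of vertex $v$ consists of the $2T+1$ inner rounds
\[
L_{v,s}:=[v,\ \tau_s,\ 2v+\varepsilon]\quad(0\le s\le T),\qquad R_{v,s}:=[v+\varepsilon,\ \tau_s+2v\varepsilon,\ 2v]\quad(1\le s\le T).
\]
Some rounds $L_{v,s}$ will have their slope raised to $2v+1$ below. With either slope, the line of $L_{v,s}$ has height at least $\tau_{s+1}+2v\varepsilon$ at position $v+\varepsilon$. The line of $R_{v,s}$ has height $\tau_s$ at position $v$. By \eqref{eq:inner}, any two consecutive rounds in the sequence
\begin{equation}\label{eq:wire}
L_{v,0},\ R_{v,1},\ L_{v,1},\ \dots,\ R_{v,T},\ L_{v,T}
\end{equation}
form a violation.

\paragraph{Rings.}
For an edge $e$ and $v\in\{0,\dots,N\}$, let $p_{e,v}:=2v+1$ if $v\in e$, and $p_{e,v}:=2v$ otherwise. Set $t_{e,0}:=h_e$ and $t_{e,v+1}:=t_{e,v}+p_{e,v}$. These heights are integers in $[h_e,h_e+W^2]$, and $t_{e,W}=h_e+NW+2>h'_e$. The ring of $e$ starts with the inner rounds
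\[
[v,\ t_{e,v},\ p_{e,v}],\qquad v=0,\dots,N.
\]
For $v\notin e$, this is a new round, called a \emph{relay}. For $v\in e$, it is the existing round $L_{v,s}$ with $\tau_s=t_{e,v}$, whose slope we raise to $2v+1$. We say that this round is \emph{raised for $e$}. Different edges raise different rounds, since $W^2<H$. The ring ends with three \emph{return rounds}:
\[
\begin{array}{c|ccc}
&\rho^1_e&\rho^2_e&\rho^3_e\\\hline
\q&(0,1/h'_e)&(-1/h_e,0)&(0,-1/h_e)\\
\f&(-h_e,h'_e)&(-h_e,-h_e)&(h_e,-h_e)
\end{array}
\]
In $A(\zero)$, each inner round of the ring has an arc to the next one. The last has a strict arc to $\rho^1_e$, because $t_{e,W}>h'_e$. There are also arcs $\rho^1_e\to\rho^2_e\to\rho^3_e\to[0,h_e,0]$. Hence the ring is a violation of $A(\zero)$.

Call the relays and the return rounds \emph{frame rounds}. The dataset $D$ contains each wire round once and each frame round $N(2T+1)+1$ times. Its size is polynomial in $N$. Let $F$ be the number of frame rounds, counted with repetition. We prove that
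\begin{equation}\label{eq:value}
\HM_\SP(D)=\HM_\PO(D)=F+NT+\alpha(\Gamma).
\end{equation}

\paragraph{Lower bound.}
Let $Z$ be a maximum independent set. Keep all frame rounds, all rounds $L_{v,s}$ with $v\in Z$, and all rounds $R_{v,s}$ with $v\notin Z$. This gives $F+NT+\alpha(\Gamma)$ rounds. By Theorem~\ref{thm:afriat}, it suffices to show that $G(\zero)$ has no violation on them.

Consider a continuous function $\varphi$ on $[0,W]$ that has slope $s_v\in[2v,2v+1]$ on each interval $[v,v+1]$, with $s_v=2v$ for $v\notin Z$, including $v=0$. It is convex and nondecreasing. The slope of a kept round $R_{v,s}$ equals $\varphi'(v+\varepsilon)$. The slope $p_i$ of a kept inner round at an integer position $v$ is at least $2v$, so it is a subgradient of $\varphi$ at $v$ whenever $p_i\le s_v$. In both cases,
\begin{equation}\label{eq:sub}
\lambda_i(\xi)-\varphi(\xi)\le t_i-\varphi(x_i)\qquad\text{for all }\xi\in[0,W].
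\end{equation}

First take $s_v=2v+1$ for all $v\in Z$. Then \eqref{eq:sub} holds for every kept inner round. By \eqref{eq:inner}, the quantity $t_i-\varphi(x_i)$ weakly decreases along arcs between kept inner rounds, and strictly decreases along strict arcs. So no violation consists of inner rounds alone.

Next fix an edge $e$. Let $\varphi_e$ be the function with $\varphi_e(0)=h_e$, with $s_v=2v+1$ if $v\in Z$ is an end of $e$, and with $s_v=2v+\varepsilon$ for the other $v\in Z$. At most one end of $e$ is in $Z$, so on $[0,W]$ we have
\begin{equation}\label{eq:barrier}
h_e\le\varphi_e\le h_e+NW+1+(N-1)\varepsilon<h'_e.
\end{equation}
We claim that every kept inner round $i$ satisfies
\begin{equation}\label{eq:below}
t_i\le\varphi_e(x_i)\quad\Longrightarrow\quad\lambda_i\le\varphi_e\text{ on }[0,W].
\end{equation}
This follows from \eqref{eq:sub} unless $i$ is raised for an edge $e'\ne e$. If $e'>e$, then $t_i\ge h_e+H>h'_e$, so the premise fails. If $e'<e$, then $\lambda_i\le h_{e'}+3W^2\le h_e$ on $[0,W]$, so the conclusion holds.

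By \eqref{eq:plane}, the arcs of $G(\zero)$ that involve return rounds obey three rules.
\begin{enumerate}
\item[(1)] An inner round $i$ has no arc to $\rho^2_{e'}$ or $\rho^3_{e'}$. It has an arc to $\rho^1_{e'}$ only if $\lambda_i(W)\ge h'_{e'}$.
\item[(2)] An arc $\rho^a_{e'}\to\rho^b_{e''}$ requires $e''\le e'$ and $b\ge a$.
\item[(3)] An arc from $\rho^a_{e'}$ to an inner round $k$ requires $t_k\le h_{e'}$.
\end{enumerate}
Rules (1) and (2) follow by substitution. For (3), the sum in \eqref{eq:plane} is zero if $a=2$ and at most $h_{e'}/t_k$ if $a=3$. If $a=1$, it equals $h'_{e'}x_k/(Wt_k)$, and
\[
\frac{h'_{e'}x_k}{W}\le(h_{e'}+W^2)\Bigl(1-\frac1{2W}\Bigr)\le h_{e'},
\]
because $h_{e'}\ge2W^3$.

Let $\mathcal U_e$ consist of the kept inner rounds with $t_i\le\varphi_e(x_i)$, together with the return rounds of all edges $e'<e$. No arc among the kept rounds leaves $\mathcal U_e$. For its inner rounds, this follows from \eqref{eq:inner}, \eqref{eq:barrier}, \eqref{eq:below} and rule (1). For its return rounds, it follows from rules (2) and (3) and $\varphi_e\ge h_e$. The same two rules show that an arc from $\rho^a_e$ ends either in $\mathcal U_e$ or at a copy of $\rho^b_e$ with $b\ge a$. Since $\mathcal U_e$ contains no return round of $e$, a cycle through $\rho^a_e$ consists only of copies of that round. Such a cycle has no strict arc. As $e$ was arbitrary, there is no violation, and $\HM_\SP(D)\ge F+NT+\alpha(\Gamma)$.

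\paragraph{Upper bound.}
Let $S$ be a largest peak-oriented rationalizable set of rounds, with peak $\y$. The lower bound gives $|S|\ge F$. Each frame round has more copies than there are wire rounds, so $S$ contains a copy of every frame round. For any edge $e$, the cone conditions of $[0,h_e,0]$, $\rho^1_e$, $\rho^2_e$ and $\rho^3_e$ are
\[
\Bigl(y_1-\frac1{h_e}\Bigr)y_2\ge0,\quad y_1\Bigl(y_2-\frac1{h'_e}\Bigr)\le0,\quad\Bigl(y_1+\frac1{h_e}\Bigr)y_2\ge0,\quad y_1\Bigl(y_2+\frac1{h_e}\Bigr)\le0.
\]
The first and fourth exclude $y_2>0$, and the second and third exclude $y_2<0$. With $y_2=0$, the second and fourth give $y_1=0$. Thus $\y=\zero$, and $A(\zero)$ satisfies GARP on $S$.

It follows that $S$ contains no two consecutive rounds of \eqref{eq:wire}. So it contains at most $T+1$ rounds of wire $v$, with equality only if it contains every $L_{v,s}$. Let $Z$ be the set of vertices with equality. If both ends of an edge were in $Z$, then $S$ would contain the whole ring of that edge, which is a violation. Hence $Z$ is independent and $|S|\le F+NT+\alpha(\Gamma)$. Since $\HM_\SP(D)\le\HM_\PO(D)$, this proves \eqref{eq:value}. Both optima are attained at the peak $\zero$, so prescribing that peak does not change them.

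For $m>2$, append coordinates with range $[-1,1]$ in which every answer is $0$ and every normal has entry $1$. The matrices at $\zero$ are unchanged, so the lower bound persists. In the upper bound, the cone conditions still force $y_1=y_2=0$. All retained rounds then have orientation $+$, so $A(\y)$ is the same matrix as before.
\end{proof}

\section{Conclusion}

Single-peakedness has an exact revealed preference test on budget hyperplanes with nonzero prices: the cone condition together with GARP for comparisons truncated at the peak. For a fixed number of questions, the test and the full set of admissible peaks are computable in polynomial time. Short surveys can therefore be analyzed under the single-peaked hypothesis itself. When the number of questions is unrestricted, it is NP-hard even to separate perfect consistency from a vanishing degree of consistency.

The results also identify a computational cost of triangulating the peak from several corners. With one diagonal, the peak-oriented test is exact, and the two-question indices are computable in polynomial time. With two diagonals, the exact test is NP-complete for unrestricted $m$, and the two-question indices are NP-hard. It remains open how closely the two-question indices can be approximated, and what the best exponent in Theorem~\ref{thm:gap} is. Since the truncated comparisons are affine in the peak once the orientations are fixed, it would also be useful to adapt compact integer programs for the classical index, such as that of \citet{hehu2}, to the single-peaked index.

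\end{document}
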